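# The Languages of Path Queries Entailed by $\mathcal{ALC}$ Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of conjunctive queries (CQs) can be the consequences of a single $\mathcal{ALC}$ knowledge base (KB), with auxiliary symbols allowed. Encoding words as Boolean path CQs with start and end markers associates a formal language with every KB. Horn KBs give exactly the regular languages. For $\mathcal{ALC}$, there is a threshold at one bit per letter. Every language accepted by an alternating Turing machine with $(1-\varepsilon)n+O(1)$ bits of work space, for some $\varepsilon>0$, is the language of a KB. Conversely, the language of every KB is accepted with $(1+\varepsilon)n+O(1)$ bits, for every $\varepsilon>0$. In particular, every polynomial-time language arises, without padding. Below the threshold, the KB can be chosen so that its CQ consequences in the query signature are exactly those of a fixed $\mathcal{EL}$ KB together with the prescribed paths. It follows that one KB captures $\mathrm{DTime}(2^{O(n)})$ up to inverse homomorphisms and the empty word. It also follows that CQ inseparability from *some* Horn KB is $\Sigma^0_2$-complete, for a fixed signature of four symbols. Finally, paths cannot be replaced by trees: some forest has a polynomial-time CQ theory that is not the theory of any $\mathcal{ALC}$ KB.

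## 1. Introduction

When a description logic knowledge base (KB) is revised, modularised or translated, its users want to know which queries have changed their answers. Two KBs are *$\Sigma$-CQ inseparable* if no conjunctive query (CQ) in the signature $\Sigma$ has. For Horn KBs, inseparability is decidable [2]. Botoeva, Lutz, Ryzhikov, Wolter and Zakharyaschev [1] discovered that it is undecidable between an $\mathcal{EL}$ KB and an $\mathcal{ALC}$ KB, although it is decidable for unions of CQs.

Their result concerns the emptiness of the difference between two KBs. Here we ask *what this difference can be*. The separating queries of [1] are paths that begin in a concept $\mathit{Start}$, spell a word $w$, and finish in a concept $\mathit{End}$. Writing $q_w$ for such a query, we associate with every KB $\mathcal K$ the language
$$L(\mathcal K)=\{w\mid \mathcal K\models q_w\}.$$
A KB is a finite-state device for generating trees, so one might expect a regular language. A single disjunction refutes this.

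**Example 1.** Let $\mathcal K$ have the ABox $\{A(a)\}$ and the concept inclusions
$$\begin{aligned}
&A\sqsubseteq\exists P.(\mathit{Start}\sqcap X), && X\sqsubseteq \exists R.(B_0\sqcap X)\sqcap\exists R.(B_1\sqcap \mathit{Start}\sqcap Y),\\
&Y\sqsubseteq\exists R.(B_0\sqcap Y), && Y\sqsubseteq\exists R.\mathit{End}\sqcup\exists R.(B_1\sqcap Z),\\
&Z\sqsubseteq \exists R.(B_0\sqcap Z)\sqcap\exists R.\mathit{End}.
\end{aligned}$$
Consider the $Y$-element reached by $B_0^iB_1B_0^j$. The left disjunct produces the words $B_0^iB_1B_0^j$ and $B_0^j$. The right one produces $B_0^iB_1B_0^jB_1B_0^l$ and $B_0^jB_1B_0^l$, for all $l$. The choices at different elements are independent, so a word is entailed iff both disjuncts produce it at some element. Hence $L(\mathcal K)=\{B_0^nB_1B_0^n\mid n\ge0\}$.

To say how far this goes, we use the *rate* $\rho(L)$ of a language $L$. It is the infimum of the number of bits of work space per input letter that an alternating Turing machine needs to accept $L$. Polynomial-time languages have rate $0$, and the languages of finite rate form the class $\mathsf E=\mathrm{DTime}(2^{O(n)})$. Table 1 summarises our results on languages; $\mathcal{ELU}_{rhs}$ is the small fragment of $\mathcal{ALC}$ used in [1].

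| KBs | Languages $L(\mathcal K)$ |
|---|---|
| $\mathcal{EL}$, Horn$\mathcal{ALC}$ | exactly the regular languages |
| $\mathcal{ELU}_{rhs}$, $\mathcal{ALC}$ | all $L$ with $\rho(L)<1$, and no $L$ with $\rho(L)>1$ |
| one fixed $\mathcal{ELU}_{rhs}$ KB, up to inverse homomorphisms | exactly the languages in $\mathsf E$ without the empty word |

*Table 1. Languages of knowledge bases.*

Three points deserve emphasis. First, the threshold does not depend on the KB or on the alphabet. Second, the construction controls *all* CQs in the query signature. There is a fixed $\mathcal{EL}$ KB $\mathcal K_0$ such that, whenever $\rho(L)<1$, some $\mathcal{ALC}$ KB has the same CQ consequences as the possibly infinite theory $\mathcal K_0\cup\{q_w\mid w\in L\}$. Thus the primes in binary, for example, can be the exact difference between two KBs. Third, the analogous statement for trees is false, without any complexity-theoretic assumption.

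Section 2 fixes notation, and Section 3 proves the upper bounds. Section 4 contains the main construction, in which the query serves as a delay line that stores the tape of a machine. Section 5 derives the characterisation of $\mathsf E$ and the results on inseparability. Section 6 treats trees. We discuss related work in Section 7 and open problems in Section 8.

## 2. Preliminaries

We use the definitions of $\mathcal{EL}$, Horn$\mathcal{ALC}$ and $\mathcal{ALC}$ from [1]. An $\mathcal{ELU}_{rhs}$ TBox consists of inclusions $A\sqsubseteq C$ and $A\sqsubseteq C\sqcup C'$, where $A$ is a concept name and $C,C'$ are $\mathcal{EL}$ concepts. Longer disjunctions can be split using fresh names. All KBs are consistent and have non-empty ABoxes, and every variable of a CQ occurs in an atom. A KB $\mathcal K_1$ *$\Sigma$-CQ entails* $\mathcal K_2$ if every certain answer to a $\Sigma$-CQ over $\mathcal K_2$ is also one over $\mathcal K_1$. Inseparability is mutual entailment.

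Let $\Omega$ be a finite non-empty set of concept names, called *letters*. Put $\Sigma_{\rm c}=\Omega\cup\{\mathit{Start},\mathit{End}\}$ and $\Sigma=\Sigma_{\rm c}\cup\{R\}$, where $R$ is a role name. KBs may use symbols outside $\Sigma$. For $w=w_1\dots w_n\in\Omega^*$, we always write $p=n+1$, $w_0=\mathit{Start}$ and $w_p=\mathit{End}$, and set
$$q_w=\exists x_0\dots x_p\,\Big(\bigwedge_{i\le p}w_i(x_i)\wedge\bigwedge_{i<p}R(x_i,x_{i+1})\Big).$$
Let $\mathcal P_w$ be $q_w$ regarded as an interpretation. An *occurrence* of $w$ in $\mathcal I$ is a homomorphism $\mathcal P_w\to\mathcal I$. It *starts* at the image of $x_0$.

A *ditree* is a $\Sigma$-interpretation whose $R$-edges form a rooted directed tree. A *forest* is a disjoint union of ditrees. We identify finite ditrees with Boolean CQs and use *fork elimination* [5]: in a Boolean $\Sigma$-CQ, repeatedly identify variables that have a common $R$-successor. This does not affect truth in forests. The result either has a directed cycle, and is then false in all forests, or is a conjunction of finite ditrees.

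Let $\mathcal K=(\mathcal T,\mathcal A)$ be an $\mathcal{ALC}$ KB written with $\neg,\sqcap,\exists$. Take the subconcepts of $\mathcal K$ and the names in $\Sigma_{\rm c}$, together with their negations. A *type* is the set of these concepts that hold at some element of a model of $\mathcal T$. A type $t'$ is an *$S$-successor* of $t$ if some model of $\mathcal T$ has an $S$-edge from an element of type $t$ to one of type $t'$. A *completion* is an assignment of types to the individuals that is realised in a model of $\mathcal K$.

Start with $\mathcal A$ and a completion. Recursively give each element of type $t$, for each $\exists S.C\in t$, a fresh $S$-successor whose type is an $S$-successor of $t$ containing $C$. The result is a model of $\mathcal K$, which we call *forest-shaped*. By unravelling, $\mathcal K$ entails a CQ iff all its forest-shaped models satisfy it.

For a Horn$\mathcal{ALC}$ KB, a single *canonical model* suffices. It has, up to isomorphism, finitely many subtrees rooted at anonymous elements [1, Sections 2 and 8.1].

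An *alternating Turing machine* (ATM) has a read-only input tape with end markers and one semi-infinite work tape over an alphabet $\Delta$, $|\Delta|\ge2$. It accepts if the existential player can force an accepting state in finitely many steps. It *has rate* $\alpha$ if, for some constant $\beta$, all computations on inputs of length $n$ use at most $(\alpha n+\beta)/\log_2|\Delta|$ work cells. Let $\rho(L)$ be the infimum of the rates of ATMs accepting $L$, and $\infty$ if there are none. Markers on the work tape do not affect this infimum: packing $k$ symbols and a constant number of marker bits into one cell multiplies the rate by $1+O(1/k)$.

**Lemma 2.**

1. *If $L\in\mathrm{DTime}(2^{\varepsilon n})$ with $\varepsilon>0$, then $\rho(L)\le4\varepsilon$.*
2. *There is a constant $\kappa$ such that $\rho(L)<\alpha$ implies $L\in\mathrm{DTime}(2^{\kappa\alpha n})$.*
3. *The finite rates of languages are dense in $(0,\infty)$.*

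*Proof.* (1) A one-tape machine decides $L$ in time $O(2^{2\varepsilon n})$. Its alternating simulation in [4] stores only a time and a tape position, each of $2\varepsilon n+O(1)$ bits.

(2) An ATM of rate less than $\alpha$ has $O(2^{\alpha n})$ configurations, and acceptance is decidable in time polynomial in this number.

(3) By (1), (2) and the time hierarchy theorem, there are arbitrarily large finite rates. Appending $\lceil\lambda|w|\rceil$ copies of a new letter to each word $w$, for rational $\lambda>0$, divides the rate by $1+\lambda$. Indeed, checking or simulating the padding takes only $O(\log n)$ bits. ∎

## 3. Upper Bounds for Languages of Knowledge Bases

We begin with the Horn case.

**Proposition 3.** *The languages of $\mathcal{EL}$ KBs, and those of Horn$\mathcal{ALC}$ KBs, are exactly the regular languages.*

*Proof.* The individuals and the isomorphism types of anonymous subtrees of the canonical model are the states of a finite automaton for $L(\mathcal K)$. Conversely, given a finite automaton, take the ABox $\{A(a)\}$ and the inclusions $A\sqsubseteq\exists P.(\mathit{Start}\sqcap X_s)$ for initial $s$, $X_s\sqsubseteq\exists R.(B\sqcap X_{s'})$ for transitions $(s,B,s')$, and $X_s\sqsubseteq\exists R.\mathit{End}$ for final $s$. ∎

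With disjunction, we track all partial occurrences at once, as in shift-and string matching [14].

**Theorem 4.** *For every $\mathcal{ALC}$ KB $\mathcal K$, we have $\rho(L(\mathcal K))\le1$.*

*Proof.* For an element $y$ of a forest-shaped model, let $Z(y)$ be the set of $i\le p$ such that some $R$-path ending in $y$ spells $w_0\dots w_i$. An occurrence of $w$ ends in $y$ iff $p\in Z(y)$. If $y'$ is an anonymous $S$-successor of $y$ of type $t'$, then
$$Z(y')=\{0\mid \mathit{Start}\in t'\}\cup\{i+1\mid S=R,\ i\in Z(y),\ i<p,\ w_{i+1}\in t'\}.\tag{1}$$

The ATM universally chooses a completion and existentially chooses an individual $a$. It writes $Z(a)$ as a string of $p+1$ bits. This takes one pass over the input, since paths ending in $a$ stay in the ABox, and the set of individuals $b$ with $i\in Z(b)$ fits in the finite control.

The ATM then keeps a type $t$ and a set $Z$, and accepts as soon as $p\in Z$. Otherwise it existentially chooses $\exists S.C\in t$, rejecting if there is none. It universally chooses an $S$-successor $t'$ of $t$ containing $C$, and updates $Z$ in place by (1).

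The strategies with which the universal player avoids acceptance are precisely the forest-shaped models in which $w$ does not occur. So the ATM accepts $L(\mathcal K)$, and it stores $n+2$ bits apart from markers. ∎

## 4. Knowledge Bases with a Prescribed Query Difference

The aim of this section is the following converse. The $\mathcal{EL}$ KB $\mathcal K_0$ and its forest $\mathcal F_0$, defined in Section 4.1, depend only on $\Omega$. No word occurs in $\mathcal F_0$. For $L\subseteq\Omega^*$, let
$$\mathcal U_L=\mathcal F_0\ \uplus\ \biguplus_{w\in L}\mathcal P_w .$$

**Theorem 5.** *If $\rho(L)<1$, then there is an $\mathcal{ELU}_{rhs}$ KB $\mathcal K_L$ with ABox $\{A(a)\}$ such that*

- *a Boolean $\Sigma$-CQ is entailed by $\mathcal K_L$ iff it is true in $\mathcal U_L$;*
- *no other $\Sigma$-CQ has a certain answer over $\mathcal K_L$.*

*In particular, $L(\mathcal K_L)=L$. The KB can be computed from an ATM for $L$ and its space bound, given with a rational rate $\alpha<1$.*

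### 4.1. Knowledge bases as games

An *arena* consists of a finite set $V$ of vertices, labels $\lambda(v)\subseteq\Sigma_{\rm c}$, and a non-empty family $\mathsf{off}(v)$ of subsets of $V$ for each $v\in V\cup\{\mathsf{init}\}$. There are two players, Builder (he) and Pathfinder (she). At $v$, starting with $v=\mathsf{init}$, Builder offers a set in $\mathsf{off}(v)$ and Pathfinder picks the next vertex from it. An empty offer ends the play. The vertices picked are visited at *times* $0,1,2,\dots$

We may let the players make a bounded number of alternating decisions between consecutive vertices. Builder then offers the set of outcomes that are consistent with one of his strategies for these decisions.

For a strategy $\sigma$ of Builder, let $\mathcal F_\sigma$ be the forest of non-empty finite plays consistent with $\sigma$. Each play is labelled as its last vertex, and its $R$-successors are its one-step extensions. The *KB of the arena* has the ABox $\{A(a)\}$ and the inclusions
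$$A\sqsubseteq\bigsqcup_{H\in\mathsf{off}(\mathsf{init})}\ \mathop{\sqcap}_{u\in H}\exists P.X_u,\qquad 
X_v\sqsubseteq\mathop{\sqcap}_{B\in\lambda(v)}B,\qquad 
X_v\sqsubseteq\bigsqcup_{H\in\mathsf{off}(v)}\ \mathop{\sqcap}_{u\in H}\exists R.X_u,$$
where $A$, $P$ and the $X_v$ are not in $\Sigma$.

**Lemma 6.** *The KB of an arena entails a Boolean $\Sigma$-CQ iff that CQ is true in every $\mathcal F_\sigma$. Other $\Sigma$-CQs have no certain answers.*

*Proof.* Connect $a$ by $P$ to the roots of $\mathcal F_\sigma$, and interpret $X_v$ as the set of plays ending in $v$. This gives a model in which $a$ occurs in no $\Sigma$-fact. Conversely, in any model, choose true disjuncts and witnesses recursively from $a$. This defines a strategy $\sigma$ and a homomorphism from $\mathcal F_\sigma$ into the model. ∎

The *background arena* has the vertices $(\lambda,b)$ with $\lambda\subseteq\Sigma_{\rm c}$ and $b\in\{0,1\}$, labelled by $\lambda$. Builder never has a choice. Initially he offers all $(\lambda,b)$ such that $b=1$ iff $\mathit{Start}\in\lambda$. At $(\lambda,b)$ he offers all $(\lambda',b')$ such that

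- if $b=1$, then $\mathit{End}\notin\lambda'$;
- $b'=1$ iff either $\mathit{Start}\in\lambda'$, or $b=1$ and $\lambda'\cap\Omega\neq\emptyset$.

Let $\mathcal K_0$ be its KB, which is in $\mathcal{EL}$, and $\mathcal F_0$ its only forest. The bit records whether some path ending at the current node spells $\mathit{Start}$ followed by zero or more letters. Consequently,
$$\text{a finite ditree maps homomorphically to }\mathcal F_0\text{ iff no word occurs in it.}\tag{2}$$

### 4.2. Queue machines

We say that a ditree *has the feature* $(i,X)$, for $X\in\Sigma_{\rm c}$, if some node of depth $i$ belongs to $X$. It has the feature $(i,R)$ if some node of depth $i$ has a successor. The features of $\mathcal P_w$ are $(i,w_i)$ for $i\le p$ and $(i,R)$ for $i<p$. Our machines see their input only through one feature, which they test at the end of a play.

**Definition 7.** A *queue machine of block length $c$* has a finite alphabet $\Gamma$ containing distinct symbols $\rhd,\Box,\star$, and a finite set $Q$ of states with initial states $s_0,\dots,s_{c-1}$. Every state belongs to Builder, belongs to Pathfinder, or is a *probe state*. For each non-probe state $s$ and $\gamma\in\Gamma$, there is a non-empty set $\delta(s,\gamma)\subseteq Q\times\Gamma$. Each probe state carries a triple $(X,e,b)\in\Sigma\times\{0,\dots,c-1\}\times\{0,1\}$.

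For $p\ge1$, let $m=\lceil p/c\rceil$. The *game of size $p$* starts in the configuration $(s_{cm-p},\ \rhd\Box^{m-1})$. In $(s,\gamma_1\dots\gamma_m)$, the owner of $s$ chooses $(s',\gamma')\in\delta(s,\gamma_1)$ and moves to $(s',\gamma_2\dots\gamma_m\gamma')$.

A probe state carrying $(X,e,b)$ ends the play and *asks* for the feature $(kc+e,X)$. Here $k=0$ if $b=0$. If $b=1$, we require that the queue contains $\star$, and $k\in\{1,\dots,m\}$ is its first position.

When the game is played *against* a ditree $\mathcal D$, Pathfinder wins if the play asks for a feature that $\mathcal D$ lacks. Builder wins all other plays, including the infinite ones.

**Lemma 8.** *If $\rho(L)<1$, then there is a queue machine of some block length $c$ with*
$$|\Gamma|\le\binom{c-1}{\lfloor (c-1)/2\rfloor}\tag{3}$$
*such that, for every $w$, the following hold in the game of size $p=|w|+1$.*

1. *Against $\mathcal P_w$, Pathfinder has a winning strategy if $w\in L$, and Builder has one if $w\notin L$.*
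2. *Builder has a winning strategy against every ditree that has all features of $\mathcal P_w$ and at least one more.*

*Proof.* Let $M$ be an ATM for $L$ with work alphabet $\Delta$ and rate $\alpha$, $0<\alpha<1$.

*The tape.* The finite control holds one extra symbol, initially $\Box$. This symbol and the queue form a circular word $\rhd\gamma_1\dots\gamma_m$, initially $\rhd\Box^m$. In each step the machine sees the held symbol and the front of the queue. It may change both, appends the former, and holds the latter. It can therefore sweep repeatedly over the cells $\gamma_1,\dots,\gamma_m$, recognise both ends, and move marks in either direction. Whenever it holds $\rhd$, the queue is $\gamma_1\dots\gamma_m$.

Each cell stores $\ell=\lceil\alpha c/\log_2|\Delta|\rceil$ work symbols of $M$ and two marks, one for each head. The symbol $\Box$ is the blank, unmarked cell. Since $m\ell\ge\alpha p/\log_2|\Delta|$, only a constant number of work cells of $M$ remain, and we keep them in the control. Thus $|\Gamma|\le 4|\Delta|\,2^{\alpha c}+2$. For large $c$ this is at most $2^{c-1}/c$, which gives (3).

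An input position $i=kc+e$, with $k\le m$ and $e<c$, is represented by $e$ in the control and a mark on $\gamma_k$. For $k=0$, a flag replaces the mark. To ask for $(i,X)$, the machine overwrites $\gamma_k$ by $\star$ if $k\ge1$, rotates until it holds $\rhd$, and enters the appropriate probe state. It can also move to the position $p$, because its initial state tells it $cm-p$. Each of these operations takes a bounded number of sweeps.

*The program.* Builder first selects one of three options.

**(a)** The machine simulates $M$, with $\mathit{Start}$ and $\mathit{End}$ as end markers. Pathfinder makes the existential choices and Builder the universal ones. Before every step, Builder claims that the symbol at the current input position $i$ is some $X\in\Sigma_{\rm c}$. Pathfinder either challenges the claim, in which case $(i,X)$ is asked, or lets the step be made with $X$. If $M$ accepts, $(p,R)$ is asked. If $M$ rejects or a head would leave the available range, the machine loops forever.

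**(b)** During one sweep, Builder chooses a position $i$ and distinct $X,Y\in\Sigma_{\rm c}$. Pathfinder decides which of $(i,X)$ and $(i,Y)$ is asked.

**(c)** The feature $(p,R)$ is asked.

*Correctness.* Against $\mathcal P_w$, Builder loses with (b) and (c). With (a), he loses if a false claim is challenged, and Pathfinder loses if she challenges a true one. With true and unchallenged claims, the play is a computation of $M$ on $w$, and Pathfinder wins iff it accepts. This proves (1).

For (2), a ditree of depth greater than $p$ has the feature $(p,R)$, and Builder wins with (c). Otherwise the additional feature is $(i,X)$ with $i\le p$ and $X\in\Sigma_{\rm c}\setminus\{w_i\}$. Then Builder wins with (b), choosing $i$, $X$ and $w_i$. ∎

### 4.3. Storing the queue in the query

We now implement the machine by an arena that does not depend on $p$. Suppose every vertex carries all letters. If Builder wants to avoid $q_w$, then a $\mathit{Start}$ at time $t$ obliges him to omit $\mathit{End}$ at time $t+p$. In other words, he must reproduce whatever was written $p$ steps earlier. He could omit $\mathit{End}$ more often than necessary, so we use a constant-weight code, which detects errors in one direction [15].

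**Lemma 9.** *For every queue machine satisfying (3), there is an arena such that the following hold for all $w$ and $p=|w|+1$.*

1. *If Pathfinder has a winning strategy in the game of size $p$ against $\mathcal P_w$, then $w$ occurs in every $\mathcal F_\sigma$.*
2. *Let $\mathcal D$ be a finite ditree with an occurrence of $w$. Suppose that this occurrence does not start at the root, or that Builder has a winning strategy in the game of size $p$ against $\mathcal D$. Then there is $\sigma$ such that $\mathcal D$ has no homomorphism to $\mathcal F_\sigma$.*

*Proof.* By (3), we can assign to the symbols $\gamma\in\Gamma$ distinct non-empty sets $\langle\gamma\rangle\subseteq\{1,\dots,c-1\}$ of equal size. Thus $\langle\gamma\rangle\subseteq\langle\gamma'\rangle$ implies $\gamma=\gamma'$.

*The arena.* Apart from the single deletion described below, all vertices carry all letters and all plays are infinite. Builder begins by choosing either the *plain play* or a number $d\in\{0,\dots,c-1\}$. The plain play has $\mathit{Start}$ at time $0$ only and $\mathit{End}$ at all times.

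If he chooses $d$, Pathfinder decides between the *residue test* and the *main play*. The residue test has $\mathit{Start}$ at time $d$ only, and $\mathit{End}$ exactly at the times not divisible by $c$.

The main play is divided into *rounds*, with round $j$ covering the times $jc,\dots,jc+c-1$. Decisions made at the beginning of round $j$ determine sets $O_j\subseteq\{0,\dots,c-1\}$ and $G_j\subseteq\{1,\dots,c-1\}$. We put

- $\mathit{Start}$ exactly at the times $jc+d+e$ with $e\in O_j$;
- $\mathit{End}$ at all times except $jc+e$ with $e\in G_j$.

Round $j$ *writes* $\gamma$ if $O_j=\langle\gamma\rangle$. There are four phases.

**Filling.** Round $0$ writes $\rhd$ and the subsequent filling rounds write $\Box$. In all of them $G_j=\emptyset$. At the beginning of any round $m'\ge1$, Builder may stop filling. Pathfinder then chooses whether the length test or the simulation starts in round $m'$.

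**Length test.** Here $O_j=\emptyset$ for $j\ge m'$. Further, $G_{m'}=\langle\rhd\rangle$, and $G_j=\langle\Box\rangle$ for $j>m'$.

**Simulation.** The arena stores a machine state, initially $s_d$. If round $j$ begins in a non-probe state $s$, Builder *announces* a symbol $\gamma$, and the owner of $s$ chooses $(s',\gamma')\in\delta(s,\gamma)$. Then $G_j=\langle\gamma\rangle$, the round writes $\gamma'$, and $s'$ is the new state.

**Probe.** Let $J$ be the first round that begins in a probe state, carrying $(X,e,b)$. Put $O_J=\{0\}$ and $O_j=\emptyset$ for $j>J$. If $b=1$, then in rounds $j=J,J+1,\dots$ Builder continues to announce symbols $\gamma$, with $G_j=\langle\gamma\rangle$, until he has announced $\star$. Let $k$ be the number of these announcements, with $k=0$ if $b=0$. For $j\ge J+k$, put $G_j=\{1,\dots,c-1\}$. At time $(J+k)c+d+e$, the symbol $X$ is *deleted*: if $X\in\Sigma_{\rm c}$, it is omitted from the label, and if $X=R$, the play ends at that time.

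A vertex only has to store $d$, the phase, the machine state, the time modulo $c$, the decisions of two rounds, and a countdown of fewer than $2c$ steps for the deletion. So the arena is finite.

Let $m=\lceil p/c\rceil$. If $d=cm-p$, then $(jc+d+e)+p=(j+m)c+e$. Hence, disregarding the deletion,
$$\text{the }\mathit{Start}\text{ given by }e\in O_j\text{ is followed by }\mathit{End}\text{ after }p\text{ steps iff }e\notin G_{j+m}.\tag{4}$$
An announcement in round $j$ is *true* if it is the symbol written in round $j-m$. Suppose that $d=cm-p$, that $m'=m$, and that all announcements so far are true. Then the simulation follows a play of the game of size $p$, whose queue consists of the last $m$ symbols written. In the probe phase, true announcements list this queue up to its first $\star$. So the deletion takes place exactly $i$ steps after the time $Jc+d$, where $(i,X)$ is the feature asked.

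*Proof of (1).* Given $\sigma$, we find a play consistent with it in which $w$ occurs. The plain play is such a play. If $d\ne cm-p$, then $c$ does not divide $d+p$, and $w$ occurs in the residue test. So let $d=cm-p$.

If round $m$ is still a filling round, then $G_m=\emptyset$. If $m'<m$, Pathfinder chooses the length test, and then $G_m=\langle\Box\rangle$. In both cases $O_0\not\subseteq G_m$, so $w$ occurs by (4).

If $m'=m$, Pathfinder chooses the simulation and follows her winning strategy as long as the announcements are true. Suppose the first false announcement is made in round $j$. Then $O_{j-m}\not\subseteq G_j$, and (4) gives an occurrence of $w$ ending in round $j$. The deletion cannot interfere, as it takes place only after the last round with an announcement.

If all announcements are true, the play reaches a probe for a feature $(i,X)$ that $\mathcal P_w$ lacks. Since $0\in O_J$ and $0\notin G_{J+m}$, there is, disregarding the deletion, an occurrence of $w$ starting at time $Jc+d$. It does not use $X$ at depth $i$, and so it survives the deletion.

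*Proof of (2).* If the occurrence does not start at the root, then some $\mathit{Start}$-node of $\mathcal D$ has a predecessor. In this case $\mathcal D$ does not map to the plain play.

Otherwise, the root of $\mathcal D$ is in $\mathit{Start}$ and some node of depth $p$ is in $\mathit{End}$. Let $\sigma$ choose $d=cm-p$ and $m'=m$, announce truthfully, and follow Builder's winning strategy against $\mathcal D$. Suppose a homomorphism maps the root of $\mathcal D$ to a node $y$ of $\mathcal F_\sigma$. Then $y$ is a $\mathit{Start}$-node, and there are three cases.

- The node $y$ belongs to the residue test. Then there is no $\mathit{End}$ at distance $p$ below $y$.
- The node $y$ is given by some $e\in O_j$, where round $j$ writes a symbol $\gamma$. In every continuation that reaches round $j+m$, including the length test, $G_{j+m}$ is $\langle\gamma\rangle$ or $\{1,\dots,c-1\}$. By (4), there is again no $\mathit{End}$ at distance $p$ below $y$.
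- The node $y$ is the $\mathit{Start}$ of a probe, at time $Jc+d$. Pathfinder has no further choices, so there is a single path below $y$. Since Builder's strategy is winning, $\mathcal D$ has the feature $(i,X)$ that is asked. But $X$ has been deleted at depth $i$ of that path.

Each case contradicts the existence of the homomorphism. ∎

### 4.4. Proof of Theorem 5

Apply Lemma 9 to the machine from Lemma 8. Add a disjoint copy of the background arena, and include its initial vertices in every initial offer. Let $\mathcal K_L$ be the KB of the resulting arena. Its forests are $\mathcal F_\sigma\uplus\mathcal F_0$, where $\sigma$ ranges over the strategies in the arena of Lemma 9. All these steps are effective.

By Lemma 6 and fork elimination, it suffices to show that a finite ditree $\mathcal D$ maps to every $\mathcal F_\sigma\uplus\mathcal F_0$ iff it maps to $\mathcal U_L$. If no word occurs in $\mathcal D$, both statements hold by (2). So suppose $w$ occurs in $\mathcal D$. Then $\mathcal D$ does not map to $\mathcal F_0$, nor to $\mathcal P_u$ for any $u\neq w$.

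*Case 1: $\mathcal D$ maps to $\mathcal P_w$.* Then $\mathcal D$ and $\mathcal P_w$ are homomorphically equivalent, and $\mathcal D$ maps to $\mathcal U_L$ iff $w\in L$. By Lemmas 8(1) and 9, $\mathcal P_w$ maps to every $\mathcal F_\sigma$ iff $w\in L$.

*Case 2: $\mathcal D$ does not map to $\mathcal P_w$.* Then $\mathcal D$ does not map to $\mathcal U_L$. If the occurrence of $w$ starts at the root, then $\mathcal D$ has all features of $\mathcal P_w$. It has at least one more, since otherwise sending each node of depth $i$ to $x_i$ would be a homomorphism to $\mathcal P_w$. Lemma 8(2) then gives Builder a winning strategy against $\mathcal D$. Thus, wherever the occurrence starts, Lemma 9(2) provides an $\mathcal F_\sigma$ to which $\mathcal D$ does not map. ∎

## 5. Consequences for Expressive Power and Inseparability

By Lemma 2(1), Theorem 5 applies to every language in $\mathrm{DTime}(2^{n/5})$. By Lemma 2(3) and Theorem 4, the constant $1$ in Theorem 5 cannot be increased, and some languages in $\mathsf E$ are not languages of KBs. This obstacle disappears if each letter may be replaced by a fixed word.

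**Theorem 10.** *There is an $\mathcal{ELU}_{rhs}$ KB $\mathcal K$ such that, for every language $L$ without the empty word, $L\in\mathsf E$ iff $L=h^{-1}(L(\mathcal K))$ for some monoid homomorphism $h$. In particular, deciding $\mathcal K\models q_w$, given $w$, is ExpTime-complete.*

*Proof.* Write $\ulcorner\cdot\urcorner$ for binary codes. Let $U$ consist of the words
$$\ulcorner M\urcorner\#\ulcorner z_1\urcorner\#^k\ \cdots\ \ulcorner M\urcorner\#\ulcorner z_n\urcorner\#^k\qquad(n,k\ge1)$$
such that the deterministic one-tape machine $M$ accepts $z_1\dots z_n$ within $2^{N/20}$ steps, where $N$ is the length of the whole word. Direct simulation gives $U\in\mathrm{DTime}(2^{N/5})$. So $\rho(U)\le4/5$, and we take $\mathcal K=\mathcal K_U$.

Inverse homomorphic images of $U$ are in $\mathsf E$. Conversely, let $L\in\mathsf E$ be decided by a one-tape machine $M$ in time $2^{rn}$ for all $n\ge1$, where $r$ is a positive integer. Then $L=h^{-1}(U)$ for $h(z)=\ulcorner M\urcorner\#\ulcorner z\urcorner\#^{20r}$. The last claim follows since $\mathsf E$ contains ExpTime-complete languages. ∎

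We next use the control over all CQs to determine when disjunction can be eliminated.

**Lemma 11.** *If $L$ is finite, then $\mathcal K_L$ is $\Sigma$-CQ inseparable from an $\mathcal{EL}$ KB. If $L$ is infinite, then $\mathcal K_L$ is not $\Sigma$-CQ inseparable from any Horn$\mathcal{ALC}$ KB.*

*Proof.* For finite $L$, add to $\mathcal K_0$ the inclusions $A\sqsubseteq\exists P.C_w$, $w\in L$, where $C_w$ is the $\mathcal{EL}$ concept describing $\mathcal P_w$.

Let $L$ be infinite, and suppose a Horn$\mathcal{ALC}$ KB $\mathcal K'$ is inseparable from $\mathcal K_L$. Every word of $L$ occurs in the canonical model of $\mathcal K'$. This model has finitely many individuals and, up to isomorphism, finitely many anonymous subtrees. So two distinct words $u,w\in L$ have occurrences starting at the same element. Then $\mathcal K'$ entails the ditree obtained by merging the roots of $\mathcal P_u$ and $\mathcal P_w$. This ditree does not map to $\mathcal U_L$, a contradiction. ∎

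**Theorem 12.** *The following hold for the fixed signature $\Sigma=\{\mathit{Start},\mathit{End},B,R\}$.*

1. *Whether an $\mathcal{ALC}$ KB is $\Sigma$-CQ inseparable from the fixed $\mathcal{EL}$ KB $\mathcal K_0$ is $\Pi^0_1$-complete.*
2. *There is a fixed $\mathcal{ALC}$ KB $\mathcal K$ such that it is undecidable whether a given $\mathcal{EL}$ KB $\Sigma$-CQ entails $\mathcal K$.*
3. *Whether an $\mathcal{ALC}$ KB is $\Sigma$-CQ inseparable from some Horn$\mathcal{ALC}$ KB is $\Sigma^0_2$-complete. The same holds with $\mathcal{EL}$ in place of Horn$\mathcal{ALC}$.*
4. *No computable function of the given KB bounds the size of a smallest KB as in (3), when one exists.*

*All lower bounds hold for $\mathcal{ELU}_{rhs}$ KBs.*

*Proof.* CQ entailment in $\mathcal{ALC}$ is decidable [5], so inseparability is in $\Pi^0_1$ and the problems in (3) are in $\Sigma^0_2$. The languages below are decidable in polynomial time, uniformly in the machine index $z$. Their KBs can therefore be computed by Lemma 2(1) and Theorem 5.

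(1) Let $L=\{B^n\mid\text{machine }z\text{ halts within }n\text{ steps}\}$. Then $\mathcal K_L$ is inseparable from $\mathcal K_0$ iff $L=\emptyset$, that is, iff machine $z$ does not halt.

(2) Let $L$ consist of all $B^n$ such that $n=2^z(2t+1)$ and machine $z$ halts within $t$ steps. Put $\mathcal K=\mathcal K_L$. The language $L_z=\{B^n\mid n\not\equiv2^z \bmod 2^{z+1}\}$ is regular. Combine its KB from Proposition 3 with $\mathcal K_0$, keeping the names $X_s$ and $X_v$ apart. The resulting $\mathcal{EL}$ KB $\Sigma$-CQ entails $\mathcal K$ iff $L\subseteq L_z$, that is, iff machine $z$ does not halt.

(3) Let $L=\{B^n\mid\text{enumerator }z\text{ outputs a new number at step }n\}$ and apply Lemma 11. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete [16].

(4) Given a computable bound, there would be only finitely many candidate KBs, up to renaming of fresh symbols. The problems in (3) would then be in $\Pi^0_1$, which is impossible. ∎

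## 6. Tree-Shaped Queries

Theorem 5 suggests that every efficiently decidable CQ theory of a forest might be the theory of an $\mathcal{ALC}$ KB. We now show that this fails. Throughout this section, $\Omega=\{B_0,B_1\}$.

**Theorem 13.** *There is a forest $\mathcal U$ such that truth of Boolean $\Sigma$-CQs in $\mathcal U$ is decidable in polynomial time, but no $\mathcal{ALC}$ KB entails exactly the Boolean $\Sigma$-CQs true in $\mathcal U$.*

For $W\subseteq\Omega^k$, define a ditree $\mathcal D_W$ as follows. Take the full binary tree of words of length at most $k$. Label its root by $\mathit{Start}$ and every other word by its last letter. Give each $u\in\Omega^k$ one further child, which is labelled by $\mathit{End}$ if $u\in W$ and is unlabelled otherwise. The underlying tree depends only on $k$. We regard $W$ as an assignment to $2^k$ Boolean variables.

**Lemma 14.** *Let $\mathcal K$ be a fixed $\mathcal{ALC}$ KB whose ABox has no directed $R$-cycle. The Boolean function that is true on $W\subseteq\Omega^k$ iff $\mathcal K\not\models\mathcal D_W$ has monotone circuits of size $2^{O(k^2)}$.*

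*Proof.* Let $h$ be the number of directed $R$-paths in the ABox, including those of length $0$. In a forest-shaped model, at most $h$ $R$-paths of any given length end in any given element.

Call a set of nodes of the underlying tree *thin* if it has at most $h$ nodes of each depth. A *record* is a triple $(t,Z,Z')$ of a type and two thin sets, with the root in $Z$. There are $r=2^{O(k^2)}$ records.

A record is *valid* for $W$ if every $v\in Z$ has a child in $Z'$ or has, in $\mathcal D_W$, a label that is not in $t$. For a fixed record, validity is a constant or a conjunction of variables. A record $(t',Y,Y')$ is an *$S$-successor* of $(t,Z,Z')$ if $t'$ is an $S$-successor of $t$ and, in case $S=R$, we have $Z'\subseteq Y$. The *good* records form the greatest set of valid records in which every member $(t,Z,Z')$ has, for each $\exists S.C\in t$, an $S$-successor whose type contains $C$.

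*Claim.* $\mathcal K\not\models\mathcal D_W$ iff the individuals $a$ can be assigned good records $(t_a,Z_a,Z'_a)$ such that the $t_a$ form a completion and $Z'_a\subseteq Z_b$ for every assertion $R(a,b)$.

$(\Leftarrow)$ Choosing good successors yields a forest-shaped model with a valid record $(t_y,Z_y,Z'_y)$ at each element $y$, such that $Z'_y\subseteq Z_{y'}$ along all $R$-edges. Say that $v$ *fails at* $y$ if the subtree of $\mathcal D_W$ rooted at $v$ has no homomorphism sending $v$ to $y$. By induction on the height of $v$, every $v\in Z_y$ fails at $y$. So the root fails everywhere.

$(\Rightarrow)$ Take a forest-shaped model in which the root fails everywhere. Whenever $v$ fails at $y$ although $y$ satisfies the labels of $v$, choose a child $f(v,y)$ of $v$ that fails at all $R$-successors of $y$. Let $Z_y$ be the least sets that contain the root and satisfy $Z'_y\subseteq Z_{y'}$ along all $R$-edges, where
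$$Z'_y=\{f(v,y)\mid v\in Z_y\text{ and }f(v,y)\text{ is defined}\}.$$
Every member of $Z_y$ fails at $y$. A member of depth $i$ is determined by an $R$-path of length $i$ ending in $y$, so $Z_y$ and $Z'_y$ are thin. Together with the types of the elements, these sets give valid records that have the required successors and are therefore good. This proves the claim.

The good records are computed by $r$ rounds of elimination, each using polynomially many (in $r$) AND and OR gates. The condition in the claim is a disjunction over at most $r^{O(1)}$ assignments. ∎

*Proof of Theorem 13.* Tardos [6] constructed monotone Boolean functions that are computable in polynomial time but need monotone circuits of size $2^{N^{\Omega(1)}}$ on $N$ variables. Adding dummy variables, we obtain monotone functions $g_k$ on subsets of $\Omega^k$ with two properties. They are uniformly computable in time $2^{O(k)}$, and they need monotone circuits of size $2^{2^{\varepsilon k}}$, for some $\varepsilon>0$ and all large $k$.

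Call $W\subseteq\Omega^{k+1}$ *bad* if $B_0u\in W$ for all $u\in\Omega^k$ and $g_k(\{u\mid B_1u\in W\})=1$. Badness is monotone, and a bad set has at least $2^k$ elements. Call a finite ditree $\mathcal D$ *admissible* if

- no node carries both letters;
- for every node $x$ and every $k$, the set of words of length $k+1$ with an occurrence starting at $x$ is not bad.

A ditree that maps to an admissible one is admissible. Admissibility is decidable in polynomial time: each of the sets in question has at most $|\mathcal D|$ elements, so $g_k$ has to be evaluated only if $2^k\le|\mathcal D|$.

Let $\mathcal U$ be the disjoint union of all admissible ditrees. A finite ditree maps to $\mathcal U$ iff it is admissible. By fork elimination, truth of Boolean $\Sigma$-CQs in $\mathcal U$ is decidable in polynomial time.

Suppose $\mathcal K$ entails exactly these CQs. It entails no directed $R$-cycle, so its ABox has none. For $W\subseteq\Omega^{k+1}$, we have $\mathcal K\not\models\mathcal D_W$ iff $W$ is bad. Take the circuit from Lemma 14 and set the variables for the words $B_0u$ to $1$. This gives a monotone circuit of size $2^{O(k^2)}$ for $g_k$, a contradiction. ∎

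## 7. Related Work

The closest work is [1]. We have taken from it the marked path queries, the use of an $\mathcal{EL}$ KB to absorb irrelevant queries, and the observation that disjunction makes one query compare shifted parts of a model. The reduction in [1] uses a single disjunctive choice to verify a tiling that is spelt out in the query. In our construction the query is only the input, and the computation, which may be exponentially longer, takes place in the models. Theorem 12(1) and (2) strengthen the undecidability of $\Sigma$-CQ inseparability and entailment by fixing the signature and one of the two KBs. We do not treat the rooted and full-signature variants of [1].

Bourhis, Morak and Pieris [3] proved that answering acyclic CQs is ExpTime-hard under a fixed set of guarded disjunctive existential rules. They also obtained ExpTime-completeness for unions of acyclic CQs and fixed TBoxes in logics between DL-Lite$_{bool}$ and $\mathcal{ALCHI}$. The hardness in Theorem 10 holds for single paths and a fixed $\mathcal{ELU}_{rhs}$ KB. Such hardness results do not determine which sets of queries can be entailed, which is the subject of Theorems 4, 5 and 13.

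The expressive power of description logics has been studied extensively with the query fixed and the data varying; see, for example, [10]. Letting the query vary leads to *program expressive power* [7]. In that setting, disjunctive embedded dependencies capture the recursively enumerable ontologies [8]. Moreover, disjunction can be eliminated from unrestricted tuple-generating dependencies under CQ answering, and linear dependencies have a characterisation by tree automata [9]. By Example 1 and Theorem 12, the situation within $\mathcal{ALC}$ is different: disjunction adds power, and it is undecidable when it can be removed.

Several of our tools are classical. Theorem 10 is modelled on Greibach's hardest context-free language [12], and the argument for Theorem 12(4) follows Hartmanis [13]. Monotone circuit lower bounds were used by Kikot, Kontchakov, Podolskii and Zakharyaschev [11] to bound the size of query rewritings.

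## 8. Conclusion and Future Work

On marked path queries, $\mathcal{ALC}$ KBs behave like alternating machines with one bit of memory per letter. Every language below this threshold is the exact query difference between an $\mathcal{ALC}$ KB and a fixed $\mathcal{EL}$ KB. On trees, a restriction of a different kind appears, which comes from monotone circuit complexity.

Our results do not determine which languages of rate exactly $1$ are languages of KBs. Nor do they characterise the realisable theories of tree-shaped queries. It would also be interesting to find the corresponding classes for rooted queries and for KBs without auxiliary symbols, and to know whether Theorem 13 survives the addition of inverse roles.
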